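# The Second-Order Coding Rate of Large MIMO Rayleigh Fading Channels Without Channel State Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the multiple-input multiple-output (MIMO) channel with i.i.d. Rayleigh fading that is unknown to both terminals. A codeword spans one coherence block (the quasi-static case) or any fixed number of blocks. The signal-to-noise ratio is fixed but arbitrary, and the coherence time $n$ and the numbers $K$ and $N$ of transmit and receive antennas grow at fixed ratios. In this regime we determine the exact second-order coding rate for every error probability in $(0,1)$. We also determine the block-fading capacity, which is of order $K$, to within $o(1)$ nats per channel use. Both are explicit functionals of the unique solution of a strictly concave maximization over probability measures on the real line. The proof combines a central limit theorem (CLT) for the noncoherent information density with an evaluation of its mean, a quantity of order $n^2$, up to an error $o(n)$.

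## I. Introduction

A delay constraint often confines a wireless codeword to one or a few fading realizations. One then needs to know how the smallest error probability behaves at rates near capacity. For memoryless channels this is described by the normal approximation of Strassen [1], Hayashi [2], and Polyanskiy, Poor, and Verdú [3]. For MIMO channels with a fixed number of antennas, coherent block fading is treated in [4] and quasi-static fading in [5].

Hoydis, Couillet, and Piantanida [6] observed that quasi-static fading has a nondegenerate second-order theory when the antenna numbers grow with the block-length. They bounded the optimal error probability between two Gaussian distribution functions, and Zhang and Song [7] extended their bounds to Rayleigh-product channels. Both works give the receiver the channel matrix for free. In this regime that is a strong assumption, since the $NK$ fading coefficients are comparable in number to the $Nn$ received samples.

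Much less is known without channel state information (CSI). Marzetta and Hochwald [8] reduced the capacity problem to an optimization over the joint law of the singular values of the input. Zheng and Tse [9] and Yang, Durisi, and Riegler [10] analyzed it at high signal-to-noise ratio (SNR), and Takeuchi et al. [11] evaluated an achievable rate for large systems by the replica method. The closest second-order result is that of Qi and Koch [12]. It requires $K\le N$ and $n\ge K+N$, and it becomes exact as both the SNR and the number of blocks tend to infinity.

There are two obstacles at finite SNR. First, the optimal input is unknown. Second, the output density is a spherical (Harish-Chandra–Itzykson–Zuber) integral. The asymptotics of Guionnet and Zeitouni [13], which underlie the mutual information formulas for matrix denoising [14], [15], give the logarithm of such an integral up to $o(n^2)$. The second-order term is only of order $n$.

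### A. Contribution and outline

We solve the second-order problem in the regime of [6] without CSI. Fix the SNR, the ratios $\beta=n/K$ and $c=N/K$, and the number $B$ of blocks per codeword. For every $\epsilon\in(0,1)$, the largest code with average error probability at most $\epsilon$ satisfies

$$\log M_n^*(\epsilon)=BnK\,C+\sqrt{BnK}\;\theta\,\Phi^{-1}(\epsilon)+o(n), \tag{1}$$

where $C>0$ and $\theta>0$ are given in (12). The same analysis shows that the capacity of the channel of [8] is $KC+o(1)$.

We overcome the first obstacle by proving that the limiting mutual information is strictly concave in the *spectral law* of the input. This is not the usual concavity in the input distribution, because mixing two spectra within one matrix differs from choosing one of two matrices at random. For the second obstacle, we bound the output entropy from above by Szegő's inequality and from below through the convexity of the log spherical integral. The two bounds agree up to $o(n)$ for all bounded spectra, whatever their atoms or gaps. This generality is needed because we have no regularity information on the optimal spectrum.

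Section II states the problem and Section III the results. Appendices A and B contain the coding arguments, and Appendices C to E the random matrix arguments.

### Notation and definitions

Logarithms are natural, $\Phi$ is the standard normal distribution function, and $\Rightarrow$ denotes weak convergence. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\preceq$ for the semidefinite order, and $\mathbb C^\pm$ for the open half-planes. A *standard Gaussian* matrix has i.i.d. $\mathcal{CN}(0,1)$ entries, and $Z$ always denotes one of size $N\times n$.

The empirical eigenvalue law of a Hermitian matrix $\Sigma$ is $\mu_\Sigma$. Let $\mathcal M$ be the set of compactly supported probability measures on $[1,\infty)$, and $\mathcal M^L$ the subset supported in $[1,L]$. We put

$$e(\mu)=\int(s-1)\,\mu(ds),\qquad \mathcal M_\beta=\{\mu\in\mathcal M:\mu(\{1\})\ge 1-1/\beta\}.$$

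## II. Channel model and problem statement

The channel is

$$Y_b=\frac1{\sqrt K}H_bX_b+\sigma W_b,\qquad b=1,\dots,B, \tag{2}$$

where $X_b\in\mathbb C^{K\times n}$, and the matrices $H_b\in\mathbb C^{N\times K}$ and $W_b\in\mathbb C^{N\times n}$ are standard Gaussian, independent of each other and of the input. All limits are taken along dimensions with $n\to\infty$, $n/K=\beta$, and $N/K=c$, while $B$ and $\sigma>0$ stay fixed. We set

$$\rho=\sigma^{-2},\qquad \gamma=n/N=\beta/c,\qquad m=\min(N,n).$$

**Definition 1 (Code and optimal error probability).** A code consists of $M_n$ equiprobable codewords, each with $\sum_b\|X_b\|_F^2\le BnK$, and a decoder that observes only $Y_1,\dots,Y_B$. Let $P_e^{(n)}$ be its average error probability. As in [6], define

$$\mathbb P_e(r|\beta,c)=\inf\Big\{\limsup_n P_e^{(n)}\;:\;\liminf_n\sqrt{BnK}\Big(\frac{\log M_n}{BnK}-C\Big)\ge r\Big\}, \tag{3}$$

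where the infimum is over sequences of codes and $C$ is defined in (12).

**Definition 2 (Block-fading capacity).** The capacity per channel use [8] is $C_n=\frac1n\sup\{I(X_1;Y_1):\mathbb E\|X_1\|_F^2\le nK\}$.

From now on the output is divided by $\sigma$. Given the input $X$ of a block, its output is then distributed as $Z\Sigma^{1/2}$ and has density $p_\Sigma$, where

$$\Sigma=I_n+\frac\rho KX^{\sf H}X,\qquad p_\Sigma(Y)=\frac{\exp(-\operatorname{tr}Y\Sigma^{-1}Y^{\sf H})}{\pi^{Nn}(\det\Sigma)^N}. \tag{4}$$

The matrices that arise are exactly those with $\mu_\Sigma\in\mathcal M_\beta$, and we call them *admissible*. Note that $e(\mu_\Sigma)=\rho\|X\|_F^2/(nK)$.

For any positive definite $\Sigma$, let $q_\Sigma=\mathbb E_U\,p_{U^{\sf H}\Sigma U}$, with $U$ a Haar unitary. For $\Sigma$ as in (4), this is the output density of the input $XU$. The *information density* and its mean are

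$$\imath_\Sigma=\log\frac{p_\Sigma(Y)}{q_\Sigma(Y)}\quad\text{with } Y=Z\Sigma^{1/2},\qquad I_n(\Sigma)=\mathbb E\,\imath_\Sigma. \tag{5}$$

The law of $\imath_\Sigma$ depends only on the eigenvalues of $\Sigma$. A function that is invariant under $Y\mapsto YU$ has the same law under $p_\Sigma$ and $q_\Sigma$. Hence, for every invariant density $q$,

$$D(p_\Sigma\|q)=I_n(\Sigma)+D(q_\Sigma\|q). \tag{6}$$

The limiting output spectrum is classical.

**Theorem 1 ([16]–[18]).** *Let $\mu\in\mathcal M^L$. For $z\in\mathbb C^+$, the equation*

$$z=\frac1G+\gamma\int\frac{s\,\mu(ds)}{1-sG} \tag{7}$$

*has a unique solution $G=G_\mu(z)$ in $\mathbb C^-$. It satisfies $G_\mu(z)=\int(z-x)^{-1}\nu_\mu(dx)$ for a probability measure*

$$\nu_\mu=(1-\gamma)_+\delta_0+f_\mu(x)\,dx.$$

*The function $G_\mu$ extends continuously to $\mathbb R\setminus\{0\}$, and $f_\mu=-\pi^{-1}\operatorname{Im}G_\mu$ vanishes outside $[(1-\sqrt\gamma)^2,L(1+\sqrt\gamma)^2]$. The moments of $\nu_\mu$ are polynomials in those of $\mu$. If $I\preceq\Sigma_n\preceq LI$ and $\mu_{\Sigma_n}\Rightarrow\mu$, then the eigenvalue law of $N^{-1}Z\Sigma_nZ^{\sf H}$ converges weakly to $\nu_\mu$ almost surely.*

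## III. Main result

For $\mu\in\mathcal M$, define

$$\begin{aligned}\chi(\mu)&=\iint\log|x-y|\,f_\mu(x)f_\mu(y)\,dx\,dy+|1-\gamma|\int\log x\;f_\mu(x)\,dx,\\ J(\mu)&=\chi(\mu)-\chi(\delta_1)-\gamma\int\log s\;\mu(ds).\end{aligned} \tag{8}$$

The fluctuations are expressed through

$$v_\mu(x)=2\operatorname{Re}G_\mu(x)+\frac{\gamma-1}x,\qquad \Theta(\mu)=\mathcal V_\mu(v_\mu)-\gamma, \tag{9}$$

where

$$\mathcal V_\mu(h)=\frac1{2\pi^2}\iint_{\{f_\mu>0\}^2}h(x)h(y)\log\left|\frac{G_\mu(x)-\overline{G_\mu(y)}}{G_\mu(x)-G_\mu(y)}\right|dx\,dy. \tag{10}$$

**Theorem 2 (Mean and fluctuations of the information density).** *Let $I\preceq\Sigma_n\preceq LI$ for a fixed $L$, and let $\mu_{\Sigma_n}\Rightarrow\mu$. Then:*

*(i) $I_n(\Sigma_n)=N^2J(\mu_{\Sigma_n})+o(N)$.*

*(ii) $N^{-2}\operatorname{Var}\imath_{\Sigma_n}\to\Theta(\mu)$ and $N^{-1}(\imath_{\Sigma_n}-I_n(\Sigma_n))\Rightarrow\mathcal N(0,\Theta(\mu))$.*

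*Proof:* See Appendix D. ∎

Since $\mathcal M^L$ is compact, the error in (i) is uniform over $I\preceq\Sigma\preceq LI$.

**Theorem 3 (The optimal spectrum).** *The functional $J$ is strictly concave on $\mathcal M$. The problem*

$$J^*=\sup\{J(\mu):\mu\in\mathcal M_\beta,\ e(\mu)\le\rho\} \tag{11}$$

*has a unique maximizer $\mu^*$. Moreover, $e(\mu^*)=\rho$, $J^*>0$, and $\Theta(\mu^*)>0$.*

*Proof:* See Appendix B-A. ∎

We can now define the two constants in (1):

$$C=\frac{c^2}\beta J(\mu^*),\qquad \theta=\Big(\frac{c^2}\beta\Theta(\mu^*)\Big)^{1/2}. \tag{12}$$

**Theorem 4.** *Fix $\beta,c,\sigma>0$ and $B\ge1$. The channel (2) without CSI has the following properties.*

*(i) For every real $r$,*

$$\mathbb P_e(r|\beta,c)=\Phi(r/\theta),$$

*and (1) holds for every $\epsilon\in(0,1)$.*

*(ii) $C_n=KC+o(1)$.*

*(iii) Suppose a sequence of codes has $P_e^{(n)}\to0$ and $(BnK)^{-1}\log M_n\to C$. Then, for each $b$ and a uniformly chosen codeword, the eigenvalue law of $I+\frac\rho KX_b^{\sf H}X_b$ converges weakly to $\mu^*$ in probability.*

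*Proof:* See Appendix B-B. ∎

**Remark 1 (Optimal signaling).** The rates in (i) and (ii) are attained by inputs $X^*U$, with $X^*$ deterministic and $U$ Haar distributed. Randomizing the singular values, which [8] allows, therefore gains only $o(1)$ nats per channel use. Unitary space-time modulation corresponds to laws $(1-a)\delta_1+a\delta_s$, for which (7) is a cubic equation.

**Remark 2 (On the quantities $\chi$ and $v_\mu$).** Up to normalization, $\chi$ is the free entropy of the output. The function $v_\mu$ is the shrinkage function of Ledoit and Péché [19] for estimating $\Sigma^{-1}$. In the proof it appears as the limiting gradient of the log output density. For $\mu=\delta_1$ we have $v_\mu=1$ on the support and $\mathcal V_\mu(1)=\gamma$, so $J=\Theta=0$, as it must be for the zero input.

**Remark 3 (Scope).** No ordering of $K$, $N$, and $n$ is assumed. We do not obtain $\mu^*$ in closed form, and the remainders are not claimed to be uniform in $\beta,c,\sigma$, or $B$. The bounds of [6] concern a receiver that knows the channel, and Theorem 4 makes no statement about the gap between them.

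## IV. Summary and directions for future work

For i.i.d. Rayleigh fading without CSI, with proportionally growing dimensions and a fixed number of blocks, the capacity and the dispersion are both determined by one concave problem for the input spectrum. Natural next questions are to describe the support of $\mu^*$, to find the parameters for which it has only two points, and to let $B$ grow with $n$. The last of these calls for a sharper remainder in Theorem 2(i).

## Appendix A. Auxiliary results on information spectrum

**Lemma 1 ([2], [3], [21]).** *Let $p(Y|X)$ be the channel density and $\xi>0$. For any law on the set of allowed codewords, with output density $q$, there is a code of size $M$ with*

$$P_e\le\Pr\big[\log(p(Y|X)/q(Y))\le\log M+\xi\big]+e^{-\xi}. \tag{13}$$

*For any code of size $M$, with $X$ uniform on it, and any density $q$,*

$$P_e\ge\Pr\big[\log(p(Y|X)/q(Y))\le\log M-\xi\big]-e^{-\xi}. \tag{14}$$

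In (14) we use a mixture over quantized spectra, in the manner of the mixture over types in [2].

**Lemma 2 (A universal output density).** *There is an invariant density $\bar q$ such that, uniformly over $\Sigma\succeq I$,*

$$D(q_\Sigma\|\bar q)\le\mathbb E_{p_\Sigma}\big|\log(q_\Sigma/\bar q)\big|=O\big(N^{4/5}(1+e(\mu_\Sigma))\big). \tag{15}$$

*Proof:* Let $\delta=N^{-3/5}$. For integers $k_1\ge\dots\ge k_n\ge0$ with sum $|k|$, put $\Sigma_k=\operatorname{diag}(e^{\delta k_j})$. Let $\bar q$ be the mixture of the $q_{\Sigma_k}$ with weights proportional to $e^{-3\sqrt{|k|}}$. An integer $l$ has at most $e^{\pi\sqrt{2l/3}}$ partitions, so the normalizing sum is bounded independently of $n$.

We may take $\Sigma=\operatorname{diag}(s_j)$ with decreasing entries. Choose $k_j=\lfloor\delta^{-1}\log s_j\rfloor$. Then $|k|\le n\delta^{-1}e(\mu_\Sigma)$ and, by data processing,

$$D(q_\Sigma\|q_{\Sigma_k})\le D(p_\Sigma\|p_{\Sigma_k})\le Nn\delta^2.$$

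Hence $D(q_\Sigma\|\bar q)\le Nn\delta^2+3\sqrt{|k|}+O(1)$. By invariance, the expectation in (15) may be taken under $q_\Sigma$. It exceeds the divergence by at most $2/e$. ∎

The next lemma needs no bound on $\|\Sigma\|$. Fix $\Lambda=\Lambda(\gamma)$ such that $\mathbb E\|Z\|^2\le\Lambda N$ in all dimensions.

**Lemma 3.** *Let $\Sigma=\operatorname{diag}(s_j)\succeq I$, and let $z_j$ be the $j$th column of $Z$. Then:*

*(i) $s_j\,\partial I_n/\partial s_j=\operatorname{Cov}(\|z_j\|^2,\imath_\Sigma)\le\Lambda N$.*

*(ii) $\operatorname{Var}\imath_\Sigma=\operatorname{Var}[\log q_\Sigma(Y)]-Nn\le2\Lambda N\operatorname{tr}\Sigma$.*

*Proof:* Let $\tilde\Sigma=U^{\sf H}\Sigma U$ and $\hat P(Y)=\mathbb E[\tilde\Sigma^{-1}\mid Z\tilde\Sigma^{1/2}=Y]$. Then $0\preceq\hat P\preceq I$ and $\partial\log q_\Sigma/\partial\bar Y=-Y\hat P$. The matrix $\hat P$ is a unitarily equivariant function of $Y^{\sf H}Y$, so it commutes with $Y^{\sf H}Y$. Also, $Y\hat PY^{\sf H}$ is the conditional mean of $ZZ^{\sf H}$. Jensen's inequality and invariance give

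$$\mathbb E\|\hat PY^{\sf H}Y\|=\mathbb E\|Y\hat PY^{\sf H}\|\le\Lambda N. \tag{16}$$

(i) The function $D(p_\Sigma\|q_{\Sigma'})$ is smooth in the positive definite pair $(\Sigma,\Sigma')$, since $\log q_{\Sigma'}$ and its derivatives grow polynomially in $Y$. By (6) it is minimized at $\Sigma'=\Sigma$, so we may differentiate $I_n$ with $q_\Sigma$ frozen. The identity $s_j\partial_{s_j}\log p_\Sigma=\|z_j\|^2-N$ gives the covariance formula. Differentiating instead $-N\log\det\Sigma-\mathbb E\log q(Z\Sigma^{1/2})$ gives $\mathbb E[\hat PY^{\sf H}Y]_{jj}-N$, which is at most $\Lambda N$ by (16).

(ii) Up to a constant, $\imath_\Sigma=-\|Z\|_F^2-\log q_\Sigma(Y)$. Gaussian integration by parts and invariance yield

$$\operatorname{Cov}\big(\|Z\|_F^2,\log q_\Sigma(Y)\big)=\tfrac12\,\mathbb E\,\partial_t\log q_\Sigma(tY)\big|_{t=1}=\tfrac12\,\partial_t\!\int q_\Sigma(tY)\,dY\Big|_{t=1}=-Nn.$$

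Since $\operatorname{Var}\|Z\|_F^2=Nn$, the equality follows. Lemma 4 and (16) give $\operatorname{Var}\log q_\Sigma\le2\,\mathbb E\|Y\hat P\Sigma^{1/2}\|_F^2\le2\Lambda N\operatorname{tr}\Sigma$. ∎

## Appendix B. Proofs of Theorems 3 and 4

Besides Theorem 2, we use the continuity of $J$ on $\mathcal M^L$ (Property 1 in Appendix C) and Propositions 3 and 4 in Appendix E.

### A. Proof of Theorem 3

Strict concavity is Proposition 3.

*A positive multiplier.* Write $J^*(u)$ for the value of (11) with $\rho$ replaced by $u\ge0$. By (6), $I_n(\Sigma)\le D(p_\Sigma\|p_I)\le Nn\,e(\mu_\Sigma)$, so Theorem 2 gives $J\le\gamma e$. Thus $J^*(u)$ is finite, concave, and nondecreasing, with $J^*(0)=0$.

It is also unbounded. Take $\mu=(1-a)\delta_1+a\delta_s$ with $0<a<\min(1/2,1/\beta,1/\gamma)$, and put $k=\gamma a$. By Weyl's inequalities and Theorem 1, for large $s$ the density $f_\mu$ has mass $k$ above $s(1-\sqrt k)^2$ and mass $\min(1,\gamma)-k$ below $(1+\sqrt\gamma)^2$. Property 1(i) bounds the negative parts of the integrals defining $\chi$ uniformly in $s$. Keeping only the interaction between the two parts and the $\log x$ term, we obtain

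$$\chi(\mu)\ge k(1+\gamma-2k)\log s-O(1).$$

Therefore $J(\mu)\ge k(\gamma-2k)\log s-O(1)\to\infty$.

It follows that $J^*(u)$ has a supergradient $\lambda>0$ at $u=\rho$. In particular $J^*\ge\lambda\rho>0$, and

$$\mathcal L(\mu):=J(\mu)-\lambda(e(\mu)-\rho)\le J^*\qquad\text{for all }\mu\in\mathcal M_\beta. \tag{17}$$

*Truncation.* Put $\mathcal L_n(\Sigma)=N^{-2}I_n(\Sigma)-\lambda(e(\mu_\Sigma)-\rho)$ and $L=\max(2,2\gamma\Lambda/\lambda)$. Let $\Sigma\wedge L$ and $\mu\wedge L$ be the images of $\Sigma$ and $\mu$ under $s\mapsto\min(s,L)$. Lemma 3(i) gives $\partial I_n/\partial s_j\le\Lambda N/L$ when $s_j\ge L$. Hence

$$\mathcal L_n(\Sigma)\le\mathcal L_n(\Sigma\wedge L)-\frac\lambda2\int(s-L)_+\,\mu_\Sigma(ds). \tag{18}$$

By Theorem 2(i), the same inequality holds for $\mathcal L$ and every $\mu\in\mathcal M$.

*Existence and uniqueness.* Let $(\mu_k)$ be a maximizing sequence in (11). Since $J(\mu_k)\le\mathcal L(\mu_k)$, inequalities (17) and (18) force

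$$e(\mu_k)\to\rho,\qquad\int(s-L)_+\,d\mu_k\to0,\qquad\mathcal L(\mu_k\wedge L)\to J^*.$$

The set $\mathcal M_\beta\cap\mathcal M^L$ is compact. Any limit point $\mu^*$ of $\mu_k\wedge L$ has $e(\mu^*)=\rho$ and $J(\mu^*)=J^*$. By strict concavity, $\mu^*$ is the only maximizer of $\mathcal L$ on $\mathcal M_\beta$, and so it is the only solution of (11).

*Consequences in finite dimensions.* By (18) and Theorem 2(i), uniformly over all admissible $\Sigma$,

$$\mathcal L_n(\Sigma)\le\mathcal L(\mu_{\Sigma\wedge L})-\frac\lambda{2n}\operatorname{tr}(\Sigma-LI)_++o(1/N). \tag{19}$$

With compactness and uniqueness, this gives three facts about admissible matrices:

- **(a)** $\mathcal L_n(\Sigma)\le J^*+o(1/N)$, uniformly in $\Sigma$.
- **(b)** If $\mathcal L_n(\Sigma_n)\to J^*$, then $\mu_{\Sigma_n}\Rightarrow\mu^*$.
- **(c)** If $\mathcal L_n(\Sigma_n)\ge J^*-O(1/N)$, then $\|\Sigma_n\|$ is also bounded.

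Proposition 4 and Theorem 2(i) provide admissible diagonal matrices $\Sigma_n^*$ of bounded norm such that

$$e(\mu_{\Sigma_n^*})=\rho,\qquad\mu_{\Sigma_n^*}\Rightarrow\mu^*,\qquad I_n(\Sigma_n^*)=N^2J^*+o(N). \tag{20}$$

*Positivity of $\Theta(\mu^*)$.* Let $\Sigma(\tau)=I+\tau(\Sigma_n^*-I)$. By (a) and (20),

$$I_n(\Sigma(1))-I_n(\Sigma(1-1/N))\ge\lambda\rho N-o(N).$$

So $\frac d{d\tau}I_n(\Sigma(\tau))\ge(\lambda\rho-o(1))N^2$ at some $\tau_n\in(1-1/N,1)$. On the other hand, if $s_j$ are the entries of $\Sigma(\tau)$, Lemma 3(i) gives

$$\tau\frac{d}{d\tau}I_n(\Sigma(\tau))=\operatorname{Cov}\Big(\sum_j(1-s_j^{-1})\|z_j\|^2,\ \imath_{\Sigma(\tau)}\Big)\le\sqrt{Nn\operatorname{Var}\imath_{\Sigma(\tau)}}.$$

Theorem 2(ii), applied to $\Sigma(\tau_n)$, yields $\gamma\,\Theta(\mu^*)\ge\lambda^2\rho^2>0$. ∎

### B. Proof of Theorem 4

Note that $N^2J^*=nKC$ and $N^2\Theta(\mu^*)=nK\theta^2$.

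*Upper bound on the error probability.* Choose $X^*$ corresponding to $\Sigma_n^*$ in (4), and send $X_b=X^*U_b$ with independent Haar unitaries $U_b$. The energy constraint holds with equality. The information density is a sum of $B$ independent copies of $\imath_{\Sigma_n^*}$. Take $M_n=\lceil\exp(BnKC+r\sqrt{BnK})\rceil$ and $\xi=\sqrt N$ in (13). Then (20) and Theorem 2(ii) give $\limsup P_e^{(n)}\le\Phi(r/\theta)$.

*Lower bound on the error probability.* Consider codes that meet the rate condition in (3). Apply (14) with $q=\bar q^{\otimes B}$ and $\xi=\sqrt N$. It suffices to bound the probability in (14) conditionally on an arbitrary sequence of codewords.

Let $\Sigma_1,\dots,\Sigma_B$ be the matrices (4) of such a codeword, so that $\sum_be(\mu_{\Sigma_b})\le B\rho$. By Lemma 2, the log-likelihood ratio is $\sum_b\imath_{\Sigma_b}+o(N)$ in probability. The terms of this sum are independent. Its variance is $O(N^2)$ by Lemma 3(ii), and its mean is at most

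$$N^2\sum_b\mathcal L_n(\Sigma_b)=BnKC-N\Delta_n,\qquad\Delta_n:=\sum_bN\big(J^*-\mathcal L_n(\Sigma_b)\big).$$

By (a), each summand of $\Delta_n$ is at least $-o(1)$. After passing to a subsequence, there are two cases.

- If $\Delta_n\to\infty$, the probability tends to one by Chebyshev's inequality.
- If $\Delta_n$ is bounded, (b) and (c) apply to every block. Theorem 2(ii) then shows that the lower limit of the probability is at least $\Phi(r/\theta)$.

Thus $\liminf P_e^{(n)}\ge\Phi(r/\theta)$. Both bounds hold along every subsequence of dimensions, and $\Phi$ is continuous and strictly increasing, so (1) follows as well.

*Capacity.* The input $X^*U$ gives $nC_n\ge nKC-o(N)$. Conversely, any input allowed in Definition 2 has $\mathbb E\,e(\mu_\Sigma)\le\rho$. By (6), Lemma 2, and (a),

$$I(X;Y)\le\mathbb E\,D(p_\Sigma\|\bar q)\le N^2\,\mathbb E\mathcal L_n(\Sigma)+O(N^{4/5})\le nKC+o(N).$$

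*Spectra of good codes.* Fix a weak neighborhood of $\mu^*$. By (a) and (b), there is $\delta>0$ such that, for large $n$, every codeword with some $\mu_{\Sigma_b}$ outside this neighborhood has $\Delta_n\ge\delta N$. Since $\log M_n=BnKC+o(N^2)$, the conditional probability in (14) tends to one uniformly over these codewords. Their fraction is therefore at most $P_e^{(n)}+o(1)$. ∎

## Appendix C. Gaussian tools and related results

Let $x=(x_1\le\dots\le x_m)$ be the nonzero eigenvalues of $N^{-1}Z\Sigma Z^{\sf H}$. If $\|\Sigma\|\le L$, every moment of $x_m\le L\|Z\|^2/N$ is bounded in $n$.

**Lemma 4 (Poincaré inequalities [22]).** *A locally Lipschitz function $F(Z)$ of polynomial growth satisfies*

$$\operatorname{Var}F\le\mathbb E\sum_{i,j}\big(|\partial F/\partial Z_{ij}|^2+|\partial F/\partial\bar Z_{ij}|^2\big),$$

*and $\mathbb E|F-\mathbb EF|^4$ is at most a universal constant times $\mathbb E\|\nabla F\|^4$.*

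The gradients of the $x_i$ with respect to $Y$ are orthogonal and have squared norms $4x_i/N$. So, for a smooth real function $F(x)$, $\|\Sigma\|\le L$, and $k\in\{1,2\}$,

$$\mathbb E|F-\mathbb EF|^{2k}=O\Big(\mathbb E\Big[\Big(\frac1N\sum_ix_i(\partial_iF)^2\Big)^k\Big]\Big). \tag{21}$$

**Lemma 5 (Bai and Silverstein [23, Thm. 1.1 and Eq. (1.17)], complex case).** *Under the assumptions of Theorem 2, for every real polynomial $P$, the centered variable $\sum_iP(x_i)-\mathbb E\sum_iP(x_i)$ converges in law to $\mathcal N(0,\mathcal V_\mu(P'))$.*

By (21), the variances converge too. The kernel in (10) is nonnegative and $\mathcal V_\mu(1)<\infty$, so $\mathcal V_\mu$ is continuous for the uniform norm.

**Lemma 6 (Szegő's inequality on the line).** *Let $\alpha$ be a compactly supported probability measure on $\mathbb R$ whose potential $U_\alpha(x)=\int\log|x-y|\,\alpha(dy)$ is continuous. Then*

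$$\int_{x_1<\dots<x_m}\prod_{i<j}(x_i-x_j)^2\;e^{-2m\sum_iU_\alpha(x_i)}\,dx\le(2\pi)^m\,e^{-m^2\int U_\alpha\,d\alpha}. \tag{22}$$

*Proof:* Put $x=\tan(\phi/2)$ and $w(x)=2/(1+x^2)$. Then $d\phi=w\,dx$ and $|e^{i\phi}-e^{i\phi'}|^2=w(x)w(x')|x-x'|^2$. All factors $w$ cancel, and (22) becomes the same inequality for the image of $\alpha$ on the unit circle.

There, the left side is $(2\pi)^m$ times the $m\times m$ Toeplitz determinant of a symbol $e^h$, with $h$ real, $\hat h_0=0$, and $\hat h_k=m\hat\alpha_k/|k|$. The Toeplitz determinants of such a symbol increase with their size to the strong Szegő limit $\exp\sum_{k\ge1}k|\hat h_k|^2$ [24, Ch. 6]. Finally, $-\sum_{k\ge1}|\hat\alpha_k|^2/k$ equals $\iint\log|e^{i\phi}-e^{i\phi'}|\,d\alpha\,d\alpha$. ∎

**Property 1 (Some properties of $f_\mu$).**

*(i) $f_\mu(x)\le1/(\pi\sqrt x)$ for all $\mu\in\mathcal M$.*

*(ii) If $\mu_k\Rightarrow\mu$ in $\mathcal M^L$, then $f_{\mu_k}\to f_\mu$ locally uniformly on $\{f_\mu>0\}$ and in $L^{3/2}(\mathbb R)$. In particular, $\chi$ and $J$ are continuous on $\mathcal M^L$.*

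*Proof:* Let $f_\mu(x)>0$ and $G=G_\mu(x)$. Equation (7) holds at $z=x$ by continuity. Taking imaginary parts in it, and in its product with $G$, gives

$$\frac1{|G|^2}=\gamma\int\frac{s^2\,\mu(ds)}{|1-sG|^2},\qquad x=\gamma\int\frac{s\,\mu(ds)}{|1-sG|^2}.$$

As $s\ge1$, we get $|G|^2\le1/x$, which proves (i).

Write $z_\mu(G)$ for the right side of (7), and put $a(s)=sG/(1-sG)\notin\mathbb R$. The first identity says that $\gamma\int|a|^2d\mu=1$. Hence $-G^2z_\mu'(G)=1-\gamma\int a^2d\mu$ has positive real part. Since $z_{\mu_k}\to z_\mu$ locally uniformly on $\mathbb C^-$, the local inverses exist and converge uniformly on a fixed disc around $x$. By uniqueness in Theorem 1, they equal $G_{\mu_k}$ on the closed upper half of the disc.

This proves local uniform convergence. All the densities have the same mass, so they converge in $L^1$ by Scheffé's lemma, and in $L^{3/2}$ by (i). ∎

We also need the potential

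$$V_\mu(x)=2\int\log|x-y|\,f_\mu(y)\,dy+|1-\gamma|\log x. \tag{23}$$

Because $G_\mu$ is continuous up to the positive axis, $V_\mu$ is $C^1$ on $(0,\infty)$ and $V_\mu'=v_\mu$.

## Appendix D. Proofs of the main random matrix results

### A. Preliminaries

The log output density depends only on $x$. Namely, $\log q_\Sigma(Y)=\Psi(x)$, where

$$\Psi(x)=-Nn\log\pi-N\log\det\Sigma+\log\mathbb E_U\exp\Big(-N\sum_{i\le m}x_i[U^{\sf H}\Sigma^{-1}U]_{ii}\Big). \tag{24}$$

This function is smooth, symmetric, and convex on $\mathbb R^m$. Put $g_i=-N^{-1}\partial_i\Psi$. Symmetry, convexity, and $\Sigma\succeq I$ imply

$$1\ge g_1(x)\ge\dots\ge g_m(x)\ge0\qquad\text{whenever }x_1\le\dots\le x_m. \tag{25}$$

By the Jacobian of the singular value decomposition, $x$ has the density

$$\kappa_n\Upsilon(x)e^{\Psi(x)},\qquad\Upsilon(x)=\prod_{i<j}(x_i-x_j)^2\prod_ix_i^{|N-n|}, \tag{26}$$

on $0<x_1<\dots<x_m$, where $\kappa_n$ does not depend on $\Sigma$.

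### B. Proof of Theorem 2

**Outline of the proof.** Write $\mu_n=\mu_{\Sigma_n}$. Step 1 identifies the gradient of $\Psi$, and Step 2 deduces part (ii). Steps 3 and 4 prove the two inequalities in

$$-\mathbb E\Psi(x)=N^2\chi(\mu_n)+\log\kappa_n+m\log2\pi+o(N). \tag{27}$$

Now $I_n(\Sigma)=-\mathbb E\Psi(x)-Nn\log(\pi e)-N\log\det\Sigma$, and $I_n(I)=0$. Subtracting from (27) its instance for $\Sigma=I$ therefore gives part (i).

**Step 1: The gradient of $\Psi$.** We use a loop equation, as in [25], and control its variance by convexity. For real $\xi\in C_c^\infty(0,\infty)$, let $\mathcal D=\sum_i\xi(x_i)\partial_i$ and

$$A=-N\sum_ig_i\xi(x_i)+\sum_{i,j}\frac{\xi(x_i)-\xi(x_j)}{x_i-x_j}+|N-n|\sum_i\frac{\xi(x_i)}{x_i},$$

where the diagonal terms of the double sum are $\xi'(x_i)$. Integration by parts against the symmetrized density (26) gives $\mathbb E[AF]=-\mathbb E[\mathcal DF]$ for smooth bounded $F$ with bounded gradient. Take $F=A$. Since $\Psi$ is convex,

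$$\mathbb EA^2=-\mathbb E\sum_{i,j}\xi(x_i)\xi(x_j)\,\partial_i\partial_j\Psi+O(N^2)\le O(N^2).$$

So $A/N^2\to0$ almost surely. With $f=f_\mu$, Theorem 1 gives, almost surely,

$$\frac1N\sum_ig_i\xi(x_i)\to\iint\frac{\xi(x)-\xi(y)}{x-y}f(x)f(y)\,dx\,dy+|1-\gamma|\int\frac{\xi f}x\,dx=\int v_\mu\,\xi f\,dx. \tag{28}$$

For the last equality, replace $1/(x-y)$ by $\operatorname{Re}(x-y+i\eta)^{-1}$ and let $\eta\downarrow0$.

Fix an outcome for which the eigenvalue law converges and (28) holds for a countable dense family of $\xi$. By (25), we can write $g_i=g^{(n)}(x_i)$ with $g^{(n)}:[0,\infty)\to[0,1]$ nonincreasing. By Helly's theorem, every subsequence has a further subsequence along which $g^{(n)}$ converges pointwise to a monotone function $g$. The measure $f\,dx$ has no atoms, so along it

$$\frac1N\sum_i\phi(x_i,g_i)\to\int\phi(x,g(x))f(x)\,dx$$

for every bounded continuous $\phi$. Comparison with (28) shows that $g=v_\mu$ almost everywhere on $\{f>0\}$.

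By continuity, $v_\mu$ is nonincreasing with values in $[0,1]$ on $\operatorname{supp}f\cap(0,\infty)$. Off the support, (23) gives $v_\mu'<0$. Therefore $V_\mu$ is concave on $(0,\infty)$.

Let $\bar V_\mu$ equal $V_\mu$ on the convex hull of $\operatorname{supp}f$, and continue it along its tangents outside. Then $\bar V_\mu\ge V_\mu$, and $\bar v_\mu=\bar V_\mu'$ is uniformly continuous and nonincreasing, with values in $[0,1]$. These facts hold for every $\mu\in\mathcal M$, since each such law is a limit of laws $\mu_{\Sigma_n}$ as in the theorem. Finally, the choice $\phi(x,g)=(g-\bar v_\mu(x))^2$ and bounded convergence give

$$\frac1N\sum_i\mathbb E\big(g_i-\bar v_\mu(x_i)\big)^2\to0. \tag{29}$$

**Step 2: Fluctuations.** Let $F=-\Psi(x)/N$ and $R=\|Z\|_F^2/N-n$. Then $\imath_{\Sigma_n}/N=F-R$ up to a constant. For a polynomial $P$, put $F_P(x)=\sum_iP(x_i)$. By (21), (29), and Theorem 1,

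$$\limsup_n\operatorname{Var}(F-F_P)=O\Big(\int x\,(\bar v_\mu-P')^2f\,dx\Big). \tag{30}$$

Let $P'$ approach $\bar v_\mu$ uniformly on the support. Lemma 5 and (30) give $\operatorname{Var}F\to\mathcal V_\mu(v_\mu)$. By Lemma 3(ii), $N^{-2}\operatorname{Var}\imath_{\Sigma_n}\to\Theta(\mu)$.

The variable $R$ converges in law to $\mathcal N(0,\gamma)$. It is independent of $Z/\|Z\|_F$, and hence of $x^0=x/(1+R/n)$. Taylor's formula shows that $F_P(x)-F_P(x^0)-aR\to0$ in probability, where $a=\gamma^{-1}\int xP'f\,dx$. Dividing characteristic functions and using Lemma 5, we find that $F_P(x^0)-\mathbb EF_P(x)$ has a centered normal limit. By independence, so does $F_P(x)-\mathbb EF_P(x)-R$.

The fourth moments of this last variable are bounded, so the variance of its limit is the limit of its variances. The approximation (30) now proves part (ii).

**Step 3: Upper bound in (27).** In this step, $f$, $V$, and $\bar V$ are those of $\mu_n$. By Jensen's inequality and (26),

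$$-\mathbb E\Psi(x)\le N\,\mathbb E\sum_i\bar V(x_i)+\log\kappa_n+\log\int\Upsilon(x)\,e^{-N\sum_i\bar V(x_i)}dx.$$

Proposition 1 shows that the first term is $N^2\int Vf\,dx+O(N^{2/3})$. In the last term we use $\bar V\ge V$. The powers of $x_i$ then cancel, and Lemma 6 with $\alpha=(N/m)f\,dx$ bounds this term by

$$m\log2\pi-N^2\iint\log|x-y|\,f(x)f(y)\,dx\,dy.$$

The sum is $N^2\chi(\mu_n)+\log\kappa_n+m\log2\pi+O(N^{2/3})$.

**Step 4: Lower bound in (27).** Choose $0=t_0<\dots<t_m=L(1+\sqrt\gamma)^2$ such that each *cell* $[t_{i-1},t_i]$ has mass $1/N$ under $f_{\mu_n}$. Put

$$\Gamma_k=N\int_0^{t_k}xf_{\mu_n}(x)\,dx. \tag{31}$$

Let $y$ be the random vector of Proposition 2 and $\omega$ its density. Write $\bar x=\mathbb Ex$ and $\bar y=\mathbb Ey$. We compare $\Psi$ successively at $y$, $\bar y$, $\bar x$, and $x$.

*From $y$ to $\bar y$.* Convexity and the nonnegativity of the divergence of $\omega$ from (26) give

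$$\begin{aligned}-\Psi(\bar y)\ge-\mathbb E\Psi(y)&\ge\log\kappa_n+\mathbb E\log\frac{\Upsilon(y)}{\omega(y)}\\&\ge N^2\chi(\mu_n)+\log\kappa_n+m\log2\pi-o(N).\end{aligned} \tag{32}$$

*From $\bar y$ to $\bar x$.* We have $\sum_{i\le k}x_i\ge kt_k-\sum_i(t_k-x_i)_+$. Propositions 1 and 2 therefore give, uniformly in $k$,

$$\sum_{i\le k}\bar x_i\ge\Gamma_k-o(1)\ge\sum_{i\le k}\bar y_i-o(1).$$

Set $g_{m+1}=0$. By convexity, summation by parts, and (25),

$$\Psi(\bar x)-\Psi(\bar y)\le N\sum_{k=1}^m\big(g_k(\bar x)-g_{k+1}(\bar x)\big)\sum_{i\le k}(\bar y_i-\bar x_i)\le o(N). \tag{33}$$

*From $\bar x$ to $x$.* Put $S_k=\sum_{i\le k}(x_i-\bar x_i)$ and $d_i=g_i(x)-\bar v_\mu(\bar x_i)$. Since $x_i-\bar x_i$ is centered, convexity gives

$$\mathbb E\Psi(x)-\Psi(\bar x)\le-N\,\mathbb E\sum_id_i(S_i-S_{i-1}). \tag{34}$$

The sequence $(d_i)$ has total variation at most 2. By (21), $\operatorname{Var}x_i=O(1/N)$ uniformly in $i$, so (29) implies $N^{-1}\sum_i\mathbb Ed_i^2\to0$.

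Inequality (21) also gives $\mathbb E|S_k-S_l|^4=O((k-l)^2/N^2)$. By dyadic chaining, the oscillation of $S$ over any $h$ consecutive indices has $L^4$ norm $O(\sqrt{h/N})$. Let $\tilde S$ interpolate $S$ linearly on a grid that contains $0$ and $m$ and has spacings between $\epsilon N$ and $2\epsilon N$. Then

$$\mathbb E\max_k|S_k-\tilde S_k|^4=O(\epsilon),\qquad|\tilde S_i-\tilde S_{i-1}|\le\frac{2\max_k|S_k|}{\epsilon N}.$$

Sum by parts for $S-\tilde S$, and use the Cauchy–Schwarz inequality for $\tilde S$. This gives

$$\mathbb E\Big|\sum_id_i(S_i-S_{i-1})\Big|\le O(\epsilon^{1/4})+O(\epsilon^{-1})\Big(\frac1N\sum_i\mathbb Ed_i^2\Big)^{1/2}.$$

Letting $n\to\infty$ and then $\epsilon\downarrow0$ shows that the right side of (34) is $o(N)$. Together with (32) and (33), this proves the lower bound in (27). ∎

## Appendix E. Additional random matrix results

### A. The mean of a nonsmooth linear statistic

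**Proposition 1.** *Uniformly over $I\preceq\Sigma\preceq LI$ and over concave nondecreasing 1-Lipschitz functions $F$ on $[0,\infty)$,*

$$\mathbb E\sum_iF(x_i)-N\int Ff_{\mu_\Sigma}\,dx=O(N^{-1/3}).$$

*In particular, this holds for $F(x)=-(t-x)_+$, uniformly in $t\ge0$.*

*Proof:* Write $f=f_{\mu_\Sigma}$. We first show that, for $w\in\mathbb C^+$,

$$\varepsilon(w):=\mathbb E\sum_i\log|w^2-x_i|-N\int\log|w^2-x|\,f\,dx\quad\text{satisfies}\quad|\varepsilon(w)|\le\frac{2L}{N(\operatorname{Im}w)^2}. \tag{35}$$

We compare the model with a large amplification of itself, in the spirit of [26], and follow the characteristics of the resulting equation.

Fix $w$ and let $D=w(\Sigma^{-1}-L^{-1}I)$, so that $\operatorname{Im}D\succeq0$. For $t\in[0,1]$ and $a_1,a_2\in\mathbb C^+$, set

$$M=\begin{pmatrix}a_1I_N&\sqrt{t/N}\,Z\\ \sqrt{t/N}\,Z^{\sf H}&a_2I_n+D\end{pmatrix},\qquad u(t,a_1,a_2)=\frac1N\mathbb E\log|\det M|.$$

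Let $\Pi_1,\Pi_2$ be the projections on the two blocks. Put $r_l=N^{-1}\operatorname{tr}\Pi_lM^{-1}$ and $\eta_l=\operatorname{Im}a_l$. Note that $\operatorname{Im}r_l<0$. The heat equation for the entries of $\sqrt{t/N}\,Z$ gives

$$du=\operatorname{Re}\big(\mathbb Er_1\,da_1+\mathbb Er_2\,da_2-\mathbb E[r_1r_2]\,dt\big). \tag{36}$$

Let $T=\sqrt{\eta_1}\,\Pi_1+\sqrt{\eta_2}\,\Pi_2$ and $Q=TM^{-1}T$. Since $\operatorname{Im}Q^{-1}\succeq I$, we have $\|Q\|\le1$ and $\|Q\|_F^2\le-\operatorname{Im}\operatorname{tr}Q$. Thus

$$\mathbb E\|Q\|_F^2\le N\alpha,\qquad\alpha:=\eta_1|\operatorname{Im}\mathbb Er_1|+\eta_2|\operatorname{Im}\mathbb Er_2|.$$

The derivatives of $N\eta_lr_l=\operatorname{tr}\Pi_lQ$ in $Z_{ij}$ and $\bar Z_{ij}$ are distinct entries of $-\sqrt{t/(N\eta_1\eta_2)}\,Q\Pi_lQ$. Lemma 4 gives $\operatorname{Var}(N\eta_lr_l)\le\alpha/(\eta_1\eta_2)$, and therefore

$$\big|\mathbb E[r_1r_2]-\mathbb Er_1\,\mathbb Er_2\big|\le\frac\alpha{N^2\eta_1^2\eta_2^2}. \tag{37}$$

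Define $\tilde u,\tilde r_l,\tilde\alpha$ in the same way for $(kN,kn,\Sigma\otimes I_k)$. They also satisfy (36) and (37). Starting from $(a_1,a_2)=(w,w/L)$ at $t=1$, solve backward in time

$$\dot a_1=\tfrac12(\mathbb Er_2+\mathbb E\tilde r_2),\qquad\dot a_2=\tfrac12(\mathbb Er_1+\mathbb E\tilde r_1).$$

Both $\eta_l$ grow as $t$ decreases. The vector field thus stays bounded and Lipschitz, and the solution exists on $[0,1]$. Along it, the products of means cancel in $d(u-\tilde u)$, which leaves

$$\Big|\frac d{dt}(u-\tilde u)\Big|\le\frac{\alpha+\tilde\alpha}{N^2\eta_1^2\eta_2^2}=\frac2{N^2}\frac d{dt}\frac1{\eta_1\eta_2}.$$

At $t=0$ we have $u=\tilde u$. Hence $|u-\tilde u|\le2L/(N\operatorname{Im}w)^2$ at $t=1$. At that point,

$$\det M=w^{n-N}(\det\Sigma)^{-1}\det\big(w^2I-N^{-1}Z\Sigma Z^{\sf H}\big).$$

Letting $k\to\infty$ and using Theorem 1 proves (35).

Next, let $\zeta_1=\mathbb E\sum_i(\delta_{\sqrt{x_i}}+\delta_{-\sqrt{x_i}})$, and let $\zeta_0$ have density $2N|s|f(s^2)$. By Property 1(i), this density is at most $2N/\pi$. The measure $\zeta=\zeta_1-\zeta_0$ has total mass zero and logarithmic potential $\varepsilon$. The identity $\frac\pi2|s|=\int_0^\infty\log(|s+i\eta|/\eta)\,d\eta$ gives, for real $\tau$ and $h>0$,

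$$\frac\pi2\int|s-\tau|\,\zeta(ds)=\int_h^\infty\varepsilon(\tau+i\eta)\,d\eta+h\,\varepsilon(\tau+ih)-\int\psi(s-\tau)\,\zeta(ds),$$

where

$$0\le\psi(s)=\int_0^h\frac{\eta^2\,d\eta}{s^2+\eta^2}\le h\log\frac{s^2+4h^2}{s^2+h^2}.$$

The integral of this majorant, centered at $\tau$, against $\zeta_0$ is $O(Nh^2)$. Its integral against $\zeta$ is $2h[\varepsilon(\tau+2ih)-\varepsilon(\tau+ih)]$. By (35), with $h=N^{-2/3}$,

$$\sup_\tau\Big|\int|s-\tau|\,\zeta(ds)\Big|=O\Big(\frac1{Nh}+Nh^2\Big)=O(N^{-1/3}).$$

The function $\phi(s)=(t-s^2)_+$ equals $\frac12\int|s-\tau|\,\phi''(d\tau)$, and the measure $\phi''$ has total variation $8\sqrt t$. This proves the estimate for $(t-x)_+$ when $t\le L(1+\sqrt\gamma)^2$.

For affine $F$ the error is zero, because the masses agree and $\mathbb E\sum_ix_i=\operatorname{tr}\Sigma=N\int xf\,dx$. So for $t\ge L(1+\sqrt\gamma)^2$ the error for $(t-x)_+$ equals $\mathbb E\sum_i(x_i-t)_+$, which is nonnegative and decreases in $t$. A general $F$ is an affine function plus a mixture, of total weight at most one, of the functions $t-(t-x)_+$. ∎

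### B. A trial configuration

The construction below assembles independent local blocks, as is done for log gases in [27]. The blocks have prescribed numbers of points, so no point can cross a gap of the spectrum.

**Proposition 2.** *In the setting of Theorem 2, with $\Gamma_k$ as in (31), there is a random vector $y=(y_1<\dots<y_m)$ in $[0,t_m]^m$, with a density $\omega$, such that*

$$\max_k\Big|\sum_{i\le k}\mathbb Ey_i-\Gamma_k\Big|\to0,\qquad\mathbb E\log\frac{\Upsilon(y)}{\omega(y)}\ge N^2\chi(\mu_n)+m\log2\pi-o(N).$$

*Proof:* Write $f_n=f_{\mu_n}$. Fix an integer $\ell\ge2$ and $\epsilon\in(0,1)$. Choose a finite union $\mathcal K$ of compact intervals in $\{f_\mu>0\}$ with $\int_{\mathcal K^c}f_\mu<\epsilon$.

Group the cells inside $\mathcal K$ into as many *runs* of $\ell$ consecutive cells as possible. Every other cell forms a group by itself. By Property 1(ii), for large $n$ there are at most $\epsilon N$ single cells. Moreover, every run has length $O(\ell/N)$, and $f_n$ varies on it by a factor $1+o(1)$, uniformly over the runs.

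Independently for each group $A$, made of $\ell_A\in\{1,\ell\}$ cells, draw the eigenangles of a Haar unitary matrix of size $\ell_A$. Map them to $A$ by the increasing map that carries the uniform law on $[0,2\pi]$ to the normalized restriction of $f_n$. Let $y$ list all these points.

Their mean counting measure is exactly $Nf_n\,dx$. Hence $\sum_{i\le k}\mathbb Ey_i=\Gamma_k$ at the end of every group, and the error within a run is $O(\ell^2/N)$. Let $\omega_A$ be the density of the ordered points in $A$. Independence gives

$$\mathbb E\log\frac{\Upsilon(y)}{\omega(y)}=N^2\chi(\mu_n)+\sum_AE_A,$$

where

$$E_A=\mathbb E\Big[\sum_{\substack{i\ne j\\y_i,y_j\in A}}\log|y_i-y_j|-\log\omega_A\Big]-N^2\iint_{A^2}\log|x-x'|\,f_n(x)f_n(x')\,dx\,dx'.$$

*Runs.* The derivative of the map is constant up to a factor $1+o(1)$. This constant cancels in $E_A$, because $\ell(\ell-1)+\ell-\ell^2=0$. The ordered angles have density $(2\pi)^{-\ell}\prod_{j<k}|e^{i\phi_j}-e^{i\phi_k}|^2$. Their two-point function at separation $\phi$ is $(2\pi)^{-2}[\ell^2-\sin^2(\ell\phi/2)/\sin^2(\phi/2)]$. Since $\log|2\sin(\phi/2)|$ has mean zero,

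$$E_A=\ell\log2\pi-\frac1{2\pi^2}\int_0^{2\pi}\Big[(2\pi-\phi)\log\frac\phi{2\sin(\phi/2)}\Big]\frac{\sin^2(\ell\phi/2)}{\sin^2(\phi/2)}\,d\phi+o(1).$$

The bracket is continuous and vanishes at both endpoints. By Fejér's theorem, the integral is $o(\ell)$ as $\ell\to\infty$.

*Single cells.* Here $\omega_A=Nf_n$ on $A$, so

$$E_A\ge-N\int_Af_n\log^+f_n\,dx-\sqrt{N|A|}.$$

By Property 1(i), $\int f_n(\log^+f_n)^2dx$ is bounded. Apply the Cauchy–Schwarz inequality to each of the two terms. The single cells then contribute at least $-O(\sqrt\epsilon\,N)$ in total, with a constant that depends only on $L$ and $\gamma$.

The proposition follows on letting $\ell\to\infty$ and $\epsilon\to0$ sufficiently slowly with $n$. ∎

### C. Concavity in the spectral law

Equation (7) says that the $R$-transform of $\nu_\mu$ is linear in $\mu$. Shlyakhtenko and Tao [20] proved a monotonicity property of free entropy along rays of $R$-transforms, with a proof based on a Burgers-type equation. Here we need concavity along segments.

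**Proposition 3.** *The functionals $\chi$ and $J$ are strictly concave on $\mathcal M$.*

*Proof:* Let $\mu_0\ne\mu_1$ and $\mu_\tau=(1-\tau)\mu_0+\tau\mu_1$. Write $G=G_{\mu_\tau}(z)$, with dots for derivatives in $\tau$ and primes for derivatives in $z$. Put

$$\varphi(g)=\gamma\int\frac s{1-sg}\,(\mu_1-\mu_0)(ds).$$

The right side of (7) has derivative $1/G'\ne0$ in $G$. So $G$ is smooth in $\tau$ for $z\in\mathbb C^+\cup(-\infty,0)$, and

$$\dot G=-\varphi(G)G',\qquad\ddot G=\big(\varphi(G)^2G'\big)'. \tag{38}$$

For $\eta>0$, let $A_\eta(\tau)=\int_{\mathbb R}|G(x+i\eta)|^2dx$. At infinity, $G$, $G'$, and $G''$ decay like $|x|^{-1}$, $|x|^{-2}$, and $|x|^{-3}$, and $\varphi$ is analytic near $0$. We may therefore differentiate under the integral and integrate by parts:

$$\ddot A_\eta=2\int|G'|^2\big(|\varphi(G)|^2-\operatorname{Re}\varphi(G)^2\big)\,dx=4\int|G'|^2\big(\operatorname{Im}\varphi(G)\big)^2dx\ge0. \tag{39}$$

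For no $\tau$ can (39) vanish for all $\eta$. Otherwise $\varphi$ would be real on an open subset of $\mathbb C^-$, and hence constant. Then $\mu_0$ and $\mu_1$ would share all moments of order at least two, which forces $\mu_0=\mu_1$.

Let $\mathcal E_\eta(\tau)=\iint\log|x-y+2i\eta|\,\nu_{\mu_\tau}(dx)\,\nu_{\mu_\tau}(dy)$. A residue computation gives $\pi\,\partial_\eta\mathcal E_\eta=A_\eta$, and $\mathcal E_\eta-\log2\eta\to0$ as $\eta\to\infty$. For fixed $\tau\in(0,1)$, write $\Delta F=F(\tau)-(1-\tau)F(0)-\tau F(1)$. Then

$$\Delta\mathcal E_\eta=-\frac1\pi\int_\eta^\infty\Delta A_{\eta'}\,d\eta'.$$

By (39), this increases to a strictly positive limit as $\eta\downarrow0$. Put $b(\tau)=\int\log x\,f_{\mu_\tau}dx$. Separating the atom at zero, we find

$$\mathcal E_\eta-(1-\gamma)_+^2\log2\eta\;\longrightarrow\;\chi(\mu_\tau)-(\gamma-1)\,b(\tau)\qquad(\eta\downarrow0).$$

It remains to show that $(\gamma-1)b$ is concave.

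- If $\gamma<1$, then $\prod_ix_i=\det\Sigma\cdot\det(Z^{\sf H}Z/N)$, and the $x_i$ eventually stay in a compact subset of $(0,\infty)$. Hence $b$ equals $\gamma\int\log s\,d\mu_\tau$ plus a constant, and is affine.
- If $\gamma>1$, integrate (38) along $(-\infty,-\eta]$. The second $\tau$-derivative of $\int\log(x+\eta)\,\nu_{\mu_\tau}(dx)$ is then $\varphi(G)^2G'$ evaluated at $z=-\eta$. There $\varphi(G)$ is real and $G'<0$. Letting $\eta\downarrow0$ shows that $b$ is concave.

Thus $\chi$ is strictly concave. So is $J$, since $J-\chi$ is affine. ∎

### D. Approximation by $n$ eigenvalues

Rounding a law to $n$ atoms changes its moments by $O(1/n)$, which is the scale of the second-order term. A random shift removes this error on average.

**Proposition 4.** *Let $\mu\in\mathcal M_\beta$ with $e(\mu)>0$. There are admissible diagonal matrices $\Sigma_n$ of bounded norm with $e(\mu_{\Sigma_n})=e(\mu)$, $\mu_{\Sigma_n}\Rightarrow\mu$, and $J(\mu_{\Sigma_n})\ge J(\mu)-o(1/n)$.*

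*Proof:* For $u\in(0,1)$, let $\hat\mu_u$ put mass $1/n$ on each of the quantiles of $\mu$ of orders $(j-1+u)/n$, $1\le j\le n$. Its distribution function is within $1/n$ of that of $\mu$, and $\int_0^1\hat\mu_u\,du=\mu$. At least $n-K$ of its atoms are at $1$.

Let $\mu_u$ be the image of $\hat\mu_u$ under $s\mapsto1+\tau_u(s-1)$, where $\tau_u=e(\mu)/e(\hat\mu_u)=1+O(1/n)$. Each $\mu_u$ is the eigenvalue law of an admissible matrix of bounded norm with the required energy. It suffices to prove that $\int_0^1J(\mu_u)\,du\ge J(\mu)-o(1/n)$.

For smooth $\phi$, Taylor's formula writes $\int\phi\,d(\mu_u-\mu)$ as a fixed linear functional of $\hat\mu_u-\mu$, of size $O(1/n)$, plus $O(n^{-2})$. Its average over $u$ is therefore $O(n^{-2})$. This handles the term $\int\log s\,d\mu_u$ in $J$. By Theorem 1, it also gives

$$\int_0^1\!\!\int P\,(f_{\mu_u}-f_\mu)\,dx\,du=O(n^{-2})\qquad\text{for every polynomial }P. \tag{40}$$

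Let $D_u(x)=\int_0^x(f_{\mu_u}-f_\mu)$. We claim that $\|D_u\|_\infty=O(1/n)$. Realize $\mu$ and $\hat\mu_u$ by diagonal matrices of quantiles, of a size $n'\to\infty$. Each is dominated by a permutation of the other, up to a matrix of rank $n'/n+O(1)$. By Weyl's inequalities and Theorem 1, the distribution functions of $\nu_\mu$ and $\nu_{\hat\mu_u}$ differ by at most $\gamma/n$. The rescaling by $\tau_u$ multiplies each output eigenvalue by $1+O(1/n)$. By Property 1(i), this changes the distribution function by another $O(1/n)$, which proves the claim.

A compactly supported signed density $h\in L^{3/2}$ of total mass zero satisfies $\iint\log|x-y|\,h(x)h(y)\,dx\,dy\le0$. Expanding (8) around $f_{\mu_u}$ thus gives

$$\chi(\mu_u)-\chi(\mu)\ge\int V_{\mu_u}(f_{\mu_u}-f_\mu)\,dx=-\int v_{\mu_u}D_u\,dx.$$

These integrals range over a fixed bounded interval with left endpoint $(1-\sqrt\gamma)^2$. The function $v_\mu-|1-\gamma|/x$ is a constant multiple of the Hilbert transform of $f_\mu$, and this transform is bounded on $L^{3/2}$. By Property 1, $v_\mu$ is integrable on the interval, and $v_{\mu_u}\to v_\mu$ in $L^1$ there, uniformly in $u$.

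We may therefore replace $v_{\mu_u}$ by $v_\mu$ at a cost $o(1/n)$. Approximating $v_\mu$ in $L^1$ by polynomials, and using (40) together with $\|D_u\|_\infty=O(1/n)$, we get $\int_0^1\!\int v_\mu D_u\,dx\,du=o(1/n)$. ∎
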